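\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Sob}{\mathscr W}
\newcommand{\Leb}{\mathscr L}
\newcommand{\Wt}{\widetilde W}
\newcommand{\sle}{\trianglelefteq}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence rates of untruncated semidefinite relaxations
for energies convex in the Cauchy-Green strain tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infimum of a non-convex stored energy can be bounded from below by
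semidefinite programs built on occupation measures. For frame indifferent
energies that are convex in the Cauchy-Green tensor and have two-sided
$p$-growth, Henrion, Korda, Kru\v z\'ik and Sehnalov\'a proved that the
underlying linear program has no relaxation gap. Their convergence proof for
the Lasserre hierarchy truncates the deformation and its gradient. It gives no
rate, and the truncation destroys the lower bound property. We show first that
the no-gap theorem needs no growth condition. We then prove that, for coercive
polynomial energies, the hierarchy converges from below without truncation.
The error at order $r$ is $O(1/r)$ for all Lipschitz domains and boundary data,
and $O(r^{-2}\log r)$ on a cube with smooth data. No regularity of minimizers
is assumed. The first bound is optimal, and the second is optimal up to the
logarithm. For SOS convex strain energies the rates hold for the unmodified
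hierarchy. For merely convex ones they hold after multiplication by a power of
the trace of the strain tensor, and this multiplier cannot be omitted in
general.
\end{abstract}

\section{Introduction}

\subsection{Stored energy minimization}

Let an elastic body occupy a bounded Lipschitz domain $\Omega\subset\R^n$,
$n\ge2$, and let its boundary position be prescribed by a Lipschitz map
$y_\partial:\R^n\to\R^n$. Given a stored energy density $W$ and an exponent
$p\in[1,\infty)$, we want to compute
\begin{equation}\label{eq:cov}
J:=\inf\Bigl\{\int_\Omega W(\nabla y)\,dx\ :\
y\in y_\partial+\Sob^{1,p}_0(\Omega;\R^n)\Bigr\}.
\end{equation}
Every admissible deformation gives an upper bound on $J$. When $W$ is not
convex, minimizing sequences may wrinkle, and lower bounds are needed to decide
whether a computed deformation is close to optimal.

\subsection{Strain convex energies}

The following assumption is in force throughout. We write $|\cdot|$ for the
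Frobenius norm and $\preceq$ for the Loewner order.

\begin{assumption}[Frame indifference and strain convexity]\label{ass:convex}
We have $W(F)=\Wt(F^TF)$, where $\Wt:\mathbb S^n_+\to[0,+\infty]$ is convex,
Borel measurable, and finite on positive definite matrices.
\end{assumption}

This allows exponential energies, non-coercive energies, and energies such as
$\Wt(C)=\tr C-\log\det C-n$ that blow up under total compression. Following
Pipkin \cite{Pipkin} and Le Dret and Raoult \cite{LDR}, put
\[
V(F):=\inf\{\Wt(C):C\succeq F^TF\}.
\]
The function $V$ is finite and $0\le V\le W$. It is convex because the set
$\{(F,C):C\succeq F^TF\}$ is convex. Moreover,
\begin{equation}\label{eq:contr}
V(AF)\le V(F)\qquad\text{whenever }A^TA\preceq I.
\end{equation}
For semidefinite relaxations we need polynomial data.

\begin{assumption}[Coercive polynomial energy]\label{ass:poly}
The function $\Wt$ is a polynomial of degree $d\ge1$, and
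$W(F)\ge c_1|F|^p-c_0$ with $p=2d$ and $c_1>0$.
\end{assumption}

The next assumption is used only where stated. It holds for all convex
quadratic $\Wt$, in particular for isotropic and anisotropic Saint
Venant-Kirchhoff materials.

\begin{assumption}[SOS convexity]\label{ass:sos}
The Hessian of $\Wt$ is a sum of squares (SOS), that is, it equals $B^TB$ for
some polynomial matrix $B$.
\end{assumption}

\subsection{Relaxation gaps and truncation}

The occupation measure method \cite{KHL} replaces \eqref{eq:cov} by a linear
program (LP) on measures, which is then approximated by the Lasserre hierarchy
of semidefinite programs (SDPs). The LP has no gap for convex problems
\cite{FT,HKKR}, but it may have one in general \cite{FT}. The starting point of
this paper is the theorem of Henrion, Korda, Kru\v z\'ik and Sehnalov\'a
\cite[Thm.~3]{HKKS}: there is no gap if $W$ is continuous, satisfies
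Assumption~\ref{ass:convex}, and has two-sided $p$-growth with $p>1$.

To deduce convergence of the hierarchy, these authors impose
$|y|^2+|\nabla y|^2\le R^2$ and let first the order $r$, then $R$, tend to
infinity. The resulting values are not certified lower bounds on $J$. Without
truncation they are lower bounds, but their convergence is left open in
\cite[Rem.~3]{HKKS}, apart from the case of linear boundary data and SOS convex
$\Wt$ \cite[Thm.~4]{HKKS}.

For ordinary differential equations, unbounded controls are treated without
rates in \cite{SHKK}, and rates on compact sets are given in \cite{KHJ,STL}.
In polynomial optimization on compact sets, rates have been obtained with
positive polynomial kernels \cite{FF,LS,GKV}, a technique that we borrow. We
know of no earlier rate for the occupation measure hierarchy of a
multidimensional variational problem.

\subsection{Contribution}

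\begin{enumerate}
\item Theorem~\ref{thm:nogap} removes both growth bounds from
\cite[Thm.~3]{HKKS}: Assumption~\ref{ass:convex} alone excludes a relaxation
gap.

\item Our main results, Theorems~\ref{thm:lip} and~\ref{thm:cube}, bound the
gap at each finite order. Under Assumptions~\ref{ass:convex}--\ref{ass:sos},
the untruncated relaxation of \cite{HKKS} has a value $J^{r,0}$ with
\[
0\le J-J^{r,0}\le \frac cr\quad\text{in general},\qquad
0\le J-J^{r,0}\le \frac{c\log r}{r^2}\quad\text{on a cube with smooth data}.
\]
Without Assumption~\ref{ass:sos}, the same bounds hold for a relaxation
$J^{r,r}$ with multiplier $(\tr C)^r$. For fixed data, a certified lower bound
of accuracy $\eps$ is thus given by one SDP of size polynomial in $1/\eps$.

\item Both exponents are optimal (Propositions~\ref{prop:disc}
and~\ref{prop:fold}). In particular, the finite convergence known for linear
data fails for smooth data. Without Assumption~\ref{ass:sos}, all the values
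$J^{r,0}$ can be $-\infty$ (Proposition~\ref{prop:mult}).
\end{enumerate}

The main difficulty is that an optimal stress is a priori only an integrable
field. It has to be turned into an SOS certificate that is valid for unbounded
gradients, while preserving equilibrium up to a controlled error. A bound on
the stress in boundary layers (Lemma~\ref{lem:stress}) takes the place of
regularity.

\subsection{Outline}

Section~\ref{sec:occ} proves the no-gap theorem. Section~\ref{sec:hier} defines
the relaxations and gathers the algebraic tools. Sections~\ref{sec:lip}
and~\ref{sec:cube} prove the two rates, Section~\ref{sec:ex} contains the
examples, and Section~\ref{sec:concl} lists open questions. The letter $c$
denotes a positive constant that may change from line to line and never depends
on the relaxation orders.

\section{Occupation measures}\label{sec:occ}

For a smooth field $\phi(x,y)\in\R^n$, put
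\[
\mathcal D\phi(x,y,Z):=\sum_i\partial_{x_i}\phi_i
+\sum_{i,j}Z_{ji}\,\partial_{y_j}\phi_i,\qquad
b(\phi):=\int_{\partial\Omega}\phi(x,y_\partial(x))\cdot\nu\,d\mathcal H^{n-1},
\]
where $\nu$ is the outer normal. The occupation measure of a deformation $y$ is
the image of Lebesgue measure on $\Omega$ under
$x\mapsto(x,y(x),\nabla y(x))$. If $y$ is admissible and Lipschitz, the
divergence theorem shows that this measure satisfies the Stokes constraint
\begin{equation}\label{eq:stokes}
\int\mathcal D\phi\,d\mu=b(\phi).
\end{equation}
Fix any class $\Phi$ of smooth fields that contains those affine in $y$, for
instance the class used in \cite{HKKS}. Let $J_{\rm lin}$ be the infimum of
$\int W(Z)\,d\mu$ over the finite nonnegative measures on
$\Omega\times\R^n\times\R^{n\times n}$ that have finite first moments and
satisfy \eqref{eq:stokes} for all $\phi\in\Phi$.

\begin{theorem}[No relaxation gap without growth conditions]\label{thm:nogap}
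Under Assumption~\ref{ass:convex}, for every $p\in[1,\infty)$,
\[
J_{\rm lin}=J=\inf\Bigl\{\int_\Omega V(\nabla y)\,dx:
y\in y_\partial+\Sob^{1,p}_0(\Omega;\R^n)\Bigr\}.
\]
The infimum \eqref{eq:cov} is unchanged if it is restricted to Lipschitz maps.
\end{theorem}

\begin{proof}
Let $J_+$ be the infimum \eqref{eq:cov} over Lipschitz maps, and let $J_-$ be
the infimum of $\int_\Omega V(\nabla y)$ over $y_\partial+\Sob^{1,1}_0$. The
last two quantities in the statement lie in $[J_-,J_+]$, and
$J_{\rm lin}\le J_+$. We prove that $J_{\rm lin}\ge J_-\ge J_+$.

\emph{Step 1: barycenters.} We argue as in \cite[Thm.~3.1]{HKKR}. Let $\mu$ be
feasible. Fields independent of $y$ show that its $x$-marginal is Lebesgue
measure. Let $\bar y(x)$ and $\bar Z(x)$ be the conditional means of $y$ and
$Z$. The fields $\psi(x)y_je_i$ with $\psi\in C^\infty(\R^n)$ show that
$1_\Omega(\bar y-y_\partial)$ has weak gradient
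$1_\Omega(\bar Z-\nabla y_\partial)$ on $\R^n$. Hence
$\bar y\in y_\partial+\Sob^{1,1}_0$, and Jensen's inequality gives
$\int W\,d\mu\ge\int_\Omega V(\nabla\bar y)\ge J_-$.

\emph{Step 2: bounded maps.} Let $y\in y_\partial+\Sob^{1,1}_0$ satisfy
$\int_\Omega V(\nabla y)<\infty$. Compose $y$ with a bounded, $C^1$,
$1$-Lipschitz map of $\R^n$ that fixes every point of
$y_\partial(\overline\Omega)$. By \eqref{eq:contr} the energy does not
increase. We may thus assume that $u:=y-y_\partial$, extended by zero, belongs
to $\Sob^{1,1}\cap\Leb^\infty(\R^n)$. We set $y=y_\partial$ outside $\Omega$.

\emph{Step 3: Lipschitz maps.} For bounded maps a standard mollification
applies, as noted in \cite{KRS}. Since $\Omega$ is Lipschitz, there are a
finite smooth partition of unity $(\eta_j)$ near $\overline\Omega$ and smooth
compactly supported probability densities $\rho_j$ such that
$x+\eps h\notin\overline\Omega$ for
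$x\in\partial\Omega\cap\operatorname{spt}\eta_j$,
$h\in\operatorname{spt}\rho_j$ and small $\eps>0$. Put
$M_j^\eps f:=\int\rho_j(h)f(\cdot+\eps h)\,dh$. The map
$u^\eps:=\sum_j\eta_jM_j^\eps u$ is smooth and vanishes on $\partial\Omega$.
We have $\nabla y_\partial+\nabla u^\eps=G^\eps+E^\eps$, where
\[
G^\eps:=\sum_j\eta_jM_j^\eps\nabla y,\qquad
E^\eps:=\nabla y_\partial-\sum_j\eta_jM_j^\eps\nabla y_\partial
+\sum_jM_j^\eps u\otimes\nabla\eta_j.
\]
Jensen's inequality gives
$\limsup_{\eps\to0}\int_\Omega V(G^\eps)\le\int_\Omega V(\nabla y)$. The fields
$E^\eps$ are uniformly bounded and tend to zero in $\Leb^1(\Omega)$. For
$0<t<1$, convexity gives
\[
V(\nabla y_\partial+t\nabla u^\eps)\le tV(G^\eps)
+(1-t)V\bigl(\nabla y_\partial+\tfrac t{1-t}E^\eps\bigr).
\]
Integrate, let $\eps\to0$, and then let $t\to1$. This shows that $J_-$ is
approached by Lipschitz maps.

Next interpolate such a map on locally finite, uniformly shape regular Whitney
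triangulations of $\Omega$ whose mesh size tends to zero. The interpolants keep
the boundary values. Their gradients are uniformly bounded and converge at
almost every point of differentiability. Hence $J_-$ is approached by Lipschitz
maps that are affine on each simplex of a countable triangulation.

\emph{Step 4: folding.} Let $y$ be such a map and let $\eps>0$. For each $F$
there is $C\succ F^TF$ with $\Wt(C)<V(F)+\eps$. Indeed, a nearly optimal
$C\succeq F^TF$ can be replaced by $(1-t)C+t(C+I)$ with $t$ small. Since $V$ is
continuous, the same $C$ works near $F$. Finitely many matrices $C$ therefore
suffice for all values of $\nabla y$.

We use Gromov's theorem on isometric maps in the following form
\cite[Thm.~2.2]{KSS}: an affine map with Lipschitz constant less than one
agrees on the boundary of any simplex with a $1$-Lipschitz map whose gradient
lies in $O(n)$ almost everywhere. Apply it in the variable $C^{1/2}x$ on each
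simplex where $\nabla y=F$. We obtain a map $\tilde y$ that equals $y$ on the
boundary of the simplex and satisfies $\nabla\tilde y^T\nabla\tilde y=C$
inside. The glued map is admissible and Lipschitz, and
$W(\nabla\tilde y)\le V(\nabla y)+\eps$ almost everywhere. Thus $J_+\le J_-$.
\end{proof}

\section{Lasserre hierarchy without truncation}\label{sec:hier}

From now on Assumption~\ref{ass:poly} holds, together with the usual
Archimedean condition, which we impose on the variable $x$ only.

\begin{assumption}[Description of the domain]\label{ass:dom}
The nonzero polynomials $g_0=1,g_1,\dots,g_m\in\R[x]$ are nonnegative on
$\Omega$, and $L^2-|x|^2=\sum_jg_js_j$ for some $L>0$ and SOS polynomials
$s_j$.
\end{assumption}

The $g_j$ need not describe $\overline\Omega$ exactly; a single ball constraint
is enough.

\subsubsection*{Moment relaxations}

Let $\mathcal Q_r$ be the cone of polynomials $\sum_jg_js_j$, where the
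$s_j\in\R[x,y,Z]$ are SOS and $\deg(g_js_j)\le2r$. For $r\ge d$ and $k\ge0$,
consider the following SDP in a linear functional $\hat\ell$ on polynomials of
degree at most $2(r+k)$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
J^{r,k}:=\inf_{\hat\ell}\ &\hat\ell(|Z|^{2k}W)\\
\text{s.t. }&\hat\ell\ge0\text{ on }\mathcal Q_{r+k},\\
&\hat\ell(|Z|^{2k}\mathcal D\phi)=b(\phi)
\quad\text{for all polynomial }\phi\text{ with }\deg\phi\le2r.
\end{aligned}
\end{equation}
For $k=0$ this is the untruncated relaxation $J^r_{\rm mom}$ of \cite{HKKS}.
The factor $|Z|^{2k}=(\tr Z^TZ)^k$ is a uniform denominator in the sense of
Reznick \cite{Reznick}. The value $J^{r,k}$ is nondecreasing in $r$ and in $k$.

\begin{lemma}[Lower bounds and duality]\label{lem:basic}
{\rm(a)} If a compactly supported nonnegative measure $\mu$ on
$\overline\Omega\times\R^n\times\R^{n\times n}$ satisfies \eqref{eq:stokes} for
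$\deg\phi\le2r$, then $J^{r,k}\le\int W\,d\mu$. In particular $J^{r,k}\le J$.

{\rm(b)} If $J^{r,k}>-\infty$, there is $\phi$ of degree at most $2r$ with
$|Z|^{2k}(W-\mathcal D\phi)\in\mathcal Q_{r+k}$ and $b(\phi)=J^{r,k}$.
\end{lemma}

\begin{proof}
Fix a matrix $E$ with $|E|=1$. On the set $\{|Z|<\eps\}$, replace $Z$ by
$Z\pm2\eps E$ with equal probabilities. The new measure $\mu_\eps$ still
satisfies the constraints, because $\mathcal D\phi$ is affine in $Z$. Hence
$f\mapsto\int f|Z|^{-2k}d\mu_\eps$ is feasible. Letting $\eps\to0$ gives the
first claim of (a), and Theorem~\ref{thm:nogap} gives the second.

For (b), let $\eta\in C_c^\infty(\Omega)$ equal one on a ball. Let $\mu$ be the
average of the occupation measures of $y_\partial+\eta(x)(e+Ax)$ over $(e,A)$
in a ball. Then $\mu_\eps$ has a nonzero absolutely continuous part, so all
moment and localizing matrices of the above functional are positive definite.
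Thus Slater's condition holds, and (b) is strong duality with dual attainment.
\end{proof}

\subsubsection*{Positivity certificates}

We treat two cases simultaneously:
\begin{itemize}
\item[(I)] Assumption~\ref{ass:sos} holds and $k=0$. We set $\eps_k:=0$.
\item[(II)] $k$ exceeds a constant depending only on $W$. We set
$\eps_k:=k^{-2}$.
\end{itemize}
Let $\R[Z]_p$ be the space of polynomials of degree at most $p$, with any fixed
norm. Call a symmetric matrix over $\R[Z]_p$ \emph{positive} if it is SOS in
case (I), and if it is pointwise positive semidefinite in case (II). For
scalars, $f\sle g$ means that $g-f$ is positive.

Put $q:=p/(p-1)$ and $\br\sigma:=1+|\sigma|^q$. Since
$\Wt(C)\ge c_1(\tr C)^d-c_0$, we have $c_1|F|^p-c_0\le V(F)\le W(F)$. The
Legendre transform of $V$ therefore satisfies
\begin{equation}\label{eq:growth}
|\sigma|^q/c-c\le V^*(\sigma)\le c\br\sigma.
\end{equation}
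For $\sigma\in\R^{n\times n}$ define
\[
f_\sigma(Z):=W(Z)-\sigma:Z+V^*(\sigma),\qquad
D_i:=\sum_jZ_{ji}\,\partial_{Z_{ji}}.
\]

\begin{lemma}\label{lem:alg}
In both cases the following hold, with $c$ depending only on $W$.
\begin{itemize}
\item[\rm(a)] The polynomials $W$ and $f_\sigma$ are positive.
\item[\rm(b)] $\pm f\sle c\|f\|(1+W)$ for all $f\in\R[Z]_p$.
\item[\rm(c)] $W\sle2f_\sigma+c\br\sigma$ and $f_\sigma\sle2W+c\br\sigma$.
\item[\rm(d)] For each $i$, the matrix
$\begin{pmatrix}f_\sigma&\frac12D_if_\sigma\\
\frac12D_if_\sigma&c(W+\br\sigma)\end{pmatrix}$ is positive.
\end{itemize}
\end{lemma}

\begin{proof}
In case (II), (a) follows from $W\ge V\ge0$ and (b) from coercivity. Consider
case (I). By Taylor's formula with integral remainder, the polynomial
\begin{equation}\label{eq:breg}
\Wt(C)-\Wt(B)-D\Wt(B):(C-B)
\end{equation}
is SOS in $(B,C)$; see \cite{HN}.

For (a) we use the Jensen argument of \cite{Las} and \cite[Thm.~4]{HKKS}. Let
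$\Lambda$ be a linear functional on $\R[Z]_p$ that is nonnegative on squares,
with $\Lambda(1)=1$. Then $F:=\Lambda(Z)$ and $B:=\Lambda(Z^TZ)$ satisfy
$B\succeq F^TF$. Applying $\Lambda$ to \eqref{eq:breg} with $C=Z^TZ$ gives
$\Lambda(W)\ge\Wt(B)\ge V(F)$. Hence $\Lambda(W)\ge0$ and
$\Lambda(f_\sigma)\ge0$. Positive multiples of such $\Lambda$ are dense in the
dual of the SOS cone, and the SOS cone is closed. This proves (a).

For (b), let $B_0$ minimize the leading form $\Wt_d$ over
$\{B\succeq0:\tr B=1\}$. By coercivity $w_0:=\Wt_d(B_0)>0$. By optimality, the
quadratic form $D\Wt_d(B_0):(Z^TZ-|Z|^2B_0)$ is nonnegative, hence SOS.
Substituting $C=Z^TZ$ and $B=|Z|^2B_0$ in \eqref{eq:breg}, we get
\[
w_0|Z|^p+h\sle W\qquad\text{for some $h$ with }\deg h<p.
\]
The polynomial $(1+|Z|^2)^d$ has a positive diagonal Gram matrix, so it is
interior to the SOS cone. So is $1+|Z|^p$, because
$2^d(1+|Z|^p)-(1+|Z|^2)^d$ is a polynomial in $|Z|^2$ that is nonnegative on
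$[0,\infty)$, hence SOS. Therefore $\frac{w_0}2(1+|Z|^p)+s^{-p}h(sZ)$ is SOS
for large $s$. Rescaling gives $\frac{w_0}2(1+|Z|^p)\sle W+c\sle c(1+W)$. Thus
$1+W$ is interior to the SOS cone, which is (b).

In both cases, (c) follows from (a), \eqref{eq:growth} and the identities
\[
2f_\sigma-W=f_{2\sigma}+2V^*(\sigma)-V^*(2\sigma),\qquad
f_\sigma+f_{-\sigma}=2W+V^*(\sigma)+V^*(-\sigma).
\]

For (d), let $Z_t$ be $Z$ with its $i$th column multiplied by $t$. By (a) we
can write $f_\sigma(Z_t)=\sum_ls_l(t)^2$ with $\deg_ts_l\le d$. In case (I) the
coefficients of $s_l$ are polynomials in $Z$; in case (II) we fix $Z$ and they
are real numbers. The sum of the outer squares of the vectors
$(s_l(1),s_l'(1))$ is a positive matrix with first row
$(f_\sigma,\frac12D_if_\sigma)$. By interpolation, $s_l'(1)$ is a fixed linear
combination of $s_l(0),\dots,s_l(d)$. Lagrange's identity, (c) and (b) then
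bound the remaining entry:
\[
\sum_ls_l'(1)^2\sle c\sum_{t=0}^df_\sigma(Z_t)
\sle c\sum_{t=0}^d\bigl(W(Z_t)+\br\sigma\bigr)\sle c(W+\br\sigma).\qedhere
\]
\end{proof}

We shall use two classical facts on symmetric matrix polynomials in one
variable $t$. Such a matrix is SOS if it is positive semidefinite on $\R$
\cite{CLR}. If it is positive semidefinite on $[-1,1]$ and has degree at most
$2e$, it equals $S_0+(1-t^2)S_1$, with $S_0,S_1$ SOS and both terms of degree
at most $2e$. This is the matrix Markov-Luk\'acs theorem \cite{DS}.

The next lemma applies the spherical kernel of Fang and Fawzi \cite{FF} to the
direction of $Z$ only. This keeps affine functions, and hence the Stokes
constraints, unchanged.

\begin{lemma}\label{lem:T}
There is an invertible linear operator $\mathcal T$ on $\R[Z]_p$ that fixes
affine functions, satisfies $\|\mathcal T^{-1}-\mathrm{Id}\|\le c\eps_k$, and
is such that $|Z|^{2k}\mathcal TM$ is SOS for every positive matrix $M$. Here
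$\mathcal T$ acts entrywise.
\end{lemma}

\begin{proof}
In case (I) take the identity. In case (II), let $d\omega$ be the uniform
probability measure on the unit sphere of $\R^{n\times n}$, and let $E$ be a
point of that sphere. Define a polynomial $\chi$ of degree at most $k$ by
\[
\chi(\cos s):=a_N\Bigl(\frac{\sin(Ns/2)}{\sin(s/2)}\Bigr)^{2n^2},\qquad
N:=\lfloor k/n^2\rfloor,\qquad\int\chi(E:\omega)^2d\omega=1.
\]
The quotient is $O(\min(N,1/s))$ on $(0,\pi]$ and is comparable to $N$ for
$s\le1/N$. Polar coordinates give
$\int\chi(E:\omega)^2(1-E:\omega)\,d\omega\le ck^{-2}$. Put
\[
\mathcal T_0f(Z):=\int\chi(Z:\omega/\rho)^2f(\rho\omega)\,d\omega,
\qquad\rho=\pm|Z|.
\]
The substitution $\omega\mapsto-\omega$ shows that the sign of $\rho$ is
irrelevant. If $h$ is a harmonic form of degree $j$, the Funk-Hecke formula
shows that $\mathcal T_0$ multiplies $|Z|^{2i}h$ by
$\beta_j=\int(\chi^2G_j)(E:\omega)\,d\omega$, where $G_j$ is the Gegenbauer
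polynomial with $G_j(1)=1$. These products span $\R[Z]_p$. We have $\beta_0=1$
and $|1-\beta_j|\le ck^{-2}$ for $j\le p$. Hence
$\mathcal Tf:=\mathcal T_0(f(\cdot/\beta_1))$ has the first two properties.

Let $M$ be positive. For each $\omega$, write
$M(\rho\omega/\beta_1)=B(\rho)^TB(\rho)$ with $B$ polynomial in $\rho$. Modulo
$\rho^2=|Z|^2$, the polynomial matrix $\rho^k\chi(Z:\omega/\rho)B(\rho)$ equals
$B_0(Z)+\rho B_1(Z)$. Averaging over the two signs of $\rho$ gives
\[
|Z|^{2k}\mathcal TM=\int\bigl(B_0^TB_0+|Z|^2B_1^TB_1\bigr)\,d\omega.
\]
This matrix is SOS, because SOS matrices of bounded degree form a closed convex
cone.
\end{proof}

\subsubsection*{Reduction to the variables $x$ and $Z$}

Let $r$ be large and let $\hat\ell$ be feasible in \eqref{eq:sdp}. Put
$\ell(f):=\hat\ell(|Z|^{2k}f)$, so that $\ell\ge0$ on $\mathcal Q_r$. Define a
linear functional $\lambda$ by
\[
\lambda\bigl(a(x)f(Z)\bigr):=\ell(a\,\mathcal Tf),\qquad
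\deg a\le r,\quad f\in\R[Z]_p.
\]
By Lemma~\ref{lem:T}, for every positive matrix $M$ and every polynomial vector
$v(x)$,
\begin{equation}\label{eq:pos}
\lambda(g_j\,v^TMv)\ge0\qquad\text{if }\deg(g_j|v|^2)\le r.
\end{equation}
Call $a(x)$ a \emph{weight} if $a=\sum_jg_js_j$ with $s_j\in\R[x]$ SOS and
$\deg(g_js_j)\le r$. If $a$ is a weight and $f\sle g$, then
$\lambda(af)\le\lambda(ag)$. In particular $\lambda(W)\ge0$.

\begin{lemma}\label{lem:lambda}
For polynomials $a(x)$ and matrix polynomials $\tau(x)$ of degree at most $r$,
we have $\lambda(a)=\int_\Omega a$ and
\begin{equation}\label{eq:div}
\Bigl|\lambda(\tau:Z)-\int_\Omega\tau:\nabla y_\partial\Bigr|
\le c\,(1+\lambda(W))\,\|\dv\tau\|_{\Leb^2(\Omega)}.
\end{equation}
Moreover $\ell(W)\ge(1-c\eps_k)\lambda(W)-c\eps_k$.
\end{lemma}

\begin{proof}
Test fields independent of $y$ give $\ell(a)=\int_\Omega a$ for $\deg a<2r$.
Since $\ell(f)=\lambda(\mathcal T^{-1}f)$, Lemma~\ref{lem:alg}(b) yields the
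last claim, and also $\ell(|Z|^2)\le c(1+\lambda(W))$. For $\phi=|y|^2x$ we
have
\[
\mathcal D\phi=(n-1)|y|^2+|y+Zx|^2-|Zx|^2,
\]
and $L^2|Z|^2-|Zx|^2\in\mathcal Q_r$ by Assumption~\ref{ass:dom} and Lagrange's
identity. Thus $\ell(|y|^2)\le c(1+\lambda(W))$. Finally, the field
$\phi=\tau^Ty$ gives
\[
\lambda(\tau:Z)-\int_\Omega\tau:\nabla y_\partial
=\int_\Omega y_\partial\cdot\dv\tau-\ell(y\cdot\dv\tau),
\]
and \eqref{eq:div} follows from the Cauchy-Schwarz inequality for $\ell$.
\end{proof}

We take $k$ so large in case (II) that the factor $1-c\eps_k$ is nonnegative.
To prove $J-J^{r,k}\le\delta+c\eps_k$, it then suffices to show that
$\lambda(W)\ge J-\delta$ for every such $\lambda$. In doing so we may, and
always will, assume that $\lambda(W)\le J$.

\section{Convergence rate on Lipschitz domains}\label{sec:lip}

In this section the constants depend only on $\Omega$, $W$, the $g_j$, and an
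upper bound for $\|y_\partial\|_{\Sob^{1,\infty}(\Omega)}$. We choose the
extension of $y_\partial$ outside $\Omega$ with a comparable Lipschitz
constant. Put
\[
\mathcal J(\sigma):=\int_\Omega\bigl(\sigma:\nabla y_\partial-V^*(\sigma)\bigr)dx,
\qquad\Omega_s:=\{x\in\Omega:\dist(x,\partial\Omega)<s\}.
\]
By Theorem~\ref{thm:nogap} and Fenchel-Rockafellar duality \cite[Ch.~III]{ET},
\begin{equation}\label{eq:dual}
J=\max\{\mathcal J(\sigma):\sigma\in\Leb^q(\Omega;\R^{n\times n}),\
\dv\sigma=0\}.
\end{equation}
Fix a maximizer $\sigma$. From $J\ge0$ and \eqref{eq:growth} we get
$\|\sigma\|_{\Leb^q}\le c$. The next estimate is of Rellich type. Its proof
uses domain variations, in the spirit of Savar\'e \cite{Savare}.

\begin{lemma}[Stress in boundary layers]\label{lem:stress}
For all $s>0$ we have $\int_{\Omega_s}\br\sigma\,dx\le cs$.
\end{lemma}

\begin{proof}
It suffices to consider small $s$. A Lipschitz domain admits a smooth,
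compactly supported, uniformly inward pointing vector field $v$. After scaling
$v$, the diffeomorphism $\Psi(x):=x+sv(x)$ maps $\overline\Omega$ into
$\Omega\setminus\Omega_s$ for all small $s$. The set
$A:=\Omega\setminus\Psi(\Omega)$ contains $\Omega_s$ and has measure at most
$cs$.

The Piola transform $\sigma_s:=(\sigma\circ\Psi)\operatorname{cof}\nabla\Psi$
satisfies
\[
\int_\Omega\sigma_s:\nabla\psi=\int_{\Psi(\Omega)}\sigma:\nabla(\psi\circ\Psi^{-1})
\]
for Lipschitz $\psi$, so it is divergence free. A convex function satisfying
\eqref{eq:growth} has Lipschitz constant at most $c(1+t^{q-1})$ on the ball of
radius $t$. Since $\nabla\Psi=I+O(s)$, it follows that
$\int_\Omega V^*(\sigma_s)\le\int_{\Psi(\Omega)}V^*(\sigma)+cs$.

Let $u$ equal $y_\partial\circ\Psi^{-1}$ on $\Psi(\overline\Omega)$ and
$y_\partial$ on $\partial\Omega$. These two sets are at distance at least $s$,
and $|y_\partial\circ\Psi^{-1}-y_\partial|\le cs$. So $u$ extends to a map with
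Lipschitz constant at most $c$. As $\dv\sigma=0$,
\[
\int_\Omega\sigma:\nabla y_\partial=\int_\Omega\sigma:\nabla u
\le\int_\Omega\sigma_s:\nabla y_\partial+c\int_A|\sigma|.
\]
Now $\mathcal J(\sigma_s)\le\mathcal J(\sigma)$ gives
$\int_A(V^*(\sigma)-c|\sigma|)\le cs$. We conclude by \eqref{eq:growth}.
\end{proof}

\begin{lemma}[Extension and translation]\label{lem:ext}
The field $\sigma$ has an extension $\tau$ to $\R^n$, supported in a fixed
bounded set, with $\|\tau\|_{\Leb^q}\le c$ and the following properties. For
some $s_0>0$ depending only on $\Omega$, it is divergence free within distance
$s_0$ of $\Omega$, and
\[
\mathcal J(\tau(\cdot-h))\ge J-c|h|\qquad\text{for }|h|\le s_0.
\]
\end{lemma}

\begin{proof}
A Lipschitz boundary has a two-sided collar: there is a bi-Lipschitz embedding
$\Theta:\partial\Omega\times[-1,1]\to\R^n$ with $\Theta(z,0)=z$ that maps
$\{t<0\}$ into $\Omega$ and $\{t>0\}$ into the complement of $\overline\Omega$
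\cite[Sec.~2]{Licht}. On $U:=\Theta(\partial\Omega\times(-1,0))$ define the
reflection $\rho(\Theta(z,t)):=\Theta(z,-t)$. Define $\tau$ on $\rho(U)$ by
\[
\tau\circ\rho:=-\sigma\,\nabla\rho^T/|\det\nabla\rho|,
\]
and set $\tau:=0$ outside the open set $\Omega':=\overline\Omega\cup\rho(U)$.
For $\psi\in C_c^\infty(\Omega';\R^n)$, the map $\psi-1_U\,\psi\circ\rho$ is
Lipschitz on $\Omega$ and vanishes on $\partial\Omega$. Hence
\[
\int\tau:\nabla\psi=\int_\Omega\sigma:\nabla(\psi-1_U\,\psi\circ\rho)=0,
\]
so $\tau$ is divergence free in $\Omega'$.

By Lemma~\ref{lem:stress}, the integral of $\br\tau$ over the points within
distance $|h|$ of $\partial\Omega$ is at most $c|h|$. This set contains the
symmetric difference of $\Omega$ and $\Omega-h$. With
$u:=y_\partial(\cdot+h)-y_\partial$, we obtain
\[
\mathcal J(\tau(\cdot-h))\ge J+\int_\Omega\sigma:\nabla u-c|h|.
\]
Let $\eta:=(1-\dist(\cdot,\partial\Omega)/|h|)_+$. Since $|u|\le c|h|$ and
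$|\nabla u|\le c$, we have $|\nabla(\eta u)|\le c$. Therefore
$|\int_\Omega\sigma:\nabla u|=|\int_\Omega\sigma:\nabla(\eta u)|\le c|h|$, again
by Lemma~\ref{lem:stress}.
\end{proof}

\begin{theorem}[Rate on Lipschitz domains]\label{thm:lip}
Let Assumptions~\ref{ass:convex}, \ref{ass:poly} and~\ref{ass:dom} hold. There
is a constant $c$, depending on $y_\partial$ only through an upper bound for
its $\Sob^{1,\infty}(\Omega)$ norm, such that
\[
0\le J-J^{r,k}\le c\Bigl(\frac1r+\frac1{k^2}\Bigr)\qquad\text{for all }r,k\ge c.
\]
If Assumption~\ref{ass:sos} also holds, then $0\le J-J^{r,0}\le c/r$ for all
$r\ge c$.
\end{theorem}

\begin{proof}
Enlarge $L$ so that $D:=[-L,L]^n$ contains the support of $\tau$ and the
$s_0$-neighborhood of $\Omega$. For odd $N$, let $T_N$ be the Chebyshev
polynomial, and put
\[
\kappa(s):=a_N\Bigl(\frac{T_N(s/2L)}s\Bigr)^{2n+4},\qquad
\int_{-2L}^{2L}\kappa=1,\qquad K(h):=\prod_i\kappa(h_i).
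\]
The polynomial $K$ is a square. We have $|T_N(t)|\le\min(1,N|t|)$ on $[-1,1]$
and $|T_N(t)|\ge\frac2\pi N|t|$ for $|t|\le1/N$. Hence
$\kappa(s)\le cN(1+N|s|)^{-2n-4}$ on $[-2L,2L]$. Together with Markov's
inequality for $\kappa'$, this gives
\begin{equation}\label{eq:K}
\int_{2D}K=1,\qquad\int_{2D}|h|K(h)\,dh\le\frac cN,\qquad
K+|\nabla K|\le\frac cN\ \text{ on }2D\cap\{|h|\ge s_0/2\}.
\end{equation}

The polynomial $a(s):=\int_{-L}^L\kappa(s-t)\,dt$ is SOS, and $a\le1$ on
$[-L,L]$. By the Markov-Luk\'acs theorem and Assumption~\ref{ass:dom},
\[
1-\int_DK(x-\xi)\,d\xi=\sum_i(1-a(x_i))\prod_{j<i}a(x_j)
\]
is a weight when $N\le r/c$. We take $N$ comparable to $r$ with this property.
Put $\tau_N(x):=\int_DK(x-\xi)\tau(\xi)\,d\xi$. Integrating the inequality
$\lambda(K(x-\xi)f_{\tau(\xi)})\ge0$ over $\xi\in D$, we find
\begin{equation}\label{eq:main1}
\lambda(W)\ge\lambda\Bigl(W\int_DK(x-\xi)\,d\xi\Bigr)
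\ge\lambda(\tau_N:Z)-\int_\Omega\int_DK(x-\xi)V^*(\tau(\xi))\,d\xi\,dx.
\end{equation}

Let $\eta$ be a smooth cutoff, supported in $\{|h|<s_0\}$ and equal to one for
$|h|\le s_0/2$. For $x\in\Omega$, the part $\eta K$ of the kernel contributes
nothing to $\dv\tau_N(x)$, by Lemma~\ref{lem:ext}. The remaining part
contributes at most $c/N$, by \eqref{eq:K}. By \eqref{eq:div}, we may thus
replace $\lambda(\tau_N:Z)$ in \eqref{eq:main1} by
$\int_\Omega\tau_N:\nabla y_\partial$ at a cost $c/N$. Discarding the region
$|x-\xi|>s_0$ costs another $c/N$. Hence
\[
\lambda(W)\ge\int_{|h|\le s_0}K(h)\,\mathcal J(\tau(\cdot-h))\,dh-\frac cN
\ge J-\frac cN,
\]
by Lemma~\ref{lem:ext} and \eqref{eq:K}. Lemmas~\ref{lem:basic}(a)
and~\ref{lem:lambda} complete the proof.
\end{proof}

\section{Convergence rate on the cube}\label{sec:cube}

Near the ends of an interval, polynomials of degree $N$ resolve lengths
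$N^{-2}$ instead of $N^{-1}$. A convolution does not exploit this. A kernel of
variable width does, but it preserves equilibrium only if different columns of
the stress are averaged with different kernels. We control their discrepancy
by Lemma~\ref{lem:alg}(d).

\subsubsection*{Univariate kernels}

For $|s|\le\pi$ put
\[
\kappa(s):=a_N\int_{|s|}^\pi\Bigl(\frac{\sin(Nt/2)}{\sin(t/2)}\Bigr)^8\sin t\,dt,
\qquad\int_{-\pi}^\pi\kappa=1,\qquad\hat\kappa(s):=2(1-\cos s)\kappa(s).
\]
This Jackson-type kernel is a polynomial in $\cos s$, nonnegative and
nonincreasing on $[0,\pi]$. By Fubini's theorem, $\int_{-\pi}^\pi|s|^j\kappa$
is comparable to $a_NN^{5-j}$ for $0\le j\le3$. Thus
\begin{equation}\label{eq:mom}
\int_{-\pi}^\pi|s|^j\kappa(s)\,ds\le cN^{-j},\qquad j=1,2,3.
\end{equation}
In particular $\beta_j:=\int_{-\pi}^\pi\kappa(s)\cos(js)\,ds=1-O(N^{-2})$ for
$j=1,3$. For $x=\cos\theta$ and $\xi=\cos\alpha$ with
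$\theta,\alpha\in(0,\pi)$, define
\begin{gather*}
P(x,\xi):=\frac{\kappa(\theta-\alpha)-\kappa(\theta+\alpha)}{\sin\theta},\qquad
Q(x,\xi):=\frac{\kappa(\theta-\alpha)+\kappa(\theta+\alpha)}{\sin\alpha},\\
R(x,\xi):=\frac2{\sin^2\theta}\Bigl(1-\frac{\sin^2N\theta}{N^2\sin^2\theta}\Bigr)
\frac{\hat\kappa(\theta-\alpha)+\hat\kappa(\theta+\alpha)}{\sin\alpha}.
\end{gather*}
These are polynomials in $x$ of degree at most $6N$. Given $M\ge2$ and a large
$N\ge2M$, put
\[
a:=\sqrt{1-\frac{M^2}{N^2}},\qquad
\omega(\xi):=\frac1{N^2\sin^2\alpha+M^2},\qquad
\gamma(\xi):=\frac1{N\sin\alpha\,(N\sin\alpha+1)}.
\]
Note that $\omega\le\min(M^{-2},2\gamma)$ and
$\int_{-1}^1\gamma\,d\xi\le cN^{-2}\log N$.

\begin{lemma}\label{lem:ker}
The following hold for $|\xi|<1$, and for $|x|\le a$ in {\rm(a)} and {\rm(b)}.
The constant $c$ is absolute and $c_M$ depends only on $M$.
\begin{itemize}
\item[\rm(a)] $\partial_\xi P+\partial_xQ=0$, \ $P,R\ge0$, \ and \
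$(Q-P)^2\le(2P+R)R$.
\item[\rm(b)] $\int_{-1}^1P\,d\xi=\beta_1$, \ $\int_{-1}^1Q\,d\xi=1$, \ and \
$\int_{-1}^1R\,d\xi\le c\int_{-1}^1P\omega\,d\xi$.
\item[\rm(c)] $\int_{-1}^1P(ax,\xi)\,dx\le2$ \ and \
$\int_{-1}^1R(ax,\xi)\,dx\le c\gamma(\xi)$.
\item[\rm(d)] For $G\in\{P,Q\}$ we have
$\bigl|\int_{-1}^1G(ax,\xi)u(x)\,dx-u(\xi)\bigr|\le c_M\|u\|_{C^2[-2,2]}\,\gamma(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
The condition $|x|\le a$ means $\sin\theta\ge M/N$. The bracket in the
definition of $R$ then lies in $[\frac34,1]$.

(a) The identity follows by differentiation, and $P\ge0$ because
$\cos(\theta-\alpha)\ge\cos(\theta+\alpha)$. We have
\[
Q-P=\sum_\pm\frac{\kappa(\theta\pm\alpha)}{\sin\alpha}\,
\frac{\sin\theta\pm\sin\alpha}{\sin\theta},\qquad
(\sin\theta\pm\sin\alpha)^2\le2(1-\cos(\theta\pm\alpha)).
\]
The Cauchy-Schwarz inequality gives $(Q-P)^2\le QR$. This implies
$Q\le P+\frac12(Q+R)$, that is, $Q\le2P+R$.

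(b) Unfolding the integrals to $\alpha\in(-\pi,\pi)$ gives the two identities,
and also
\[
\int_{-1}^1R\,d\xi\le\frac{4(1-\beta_1)}{\sin^2\theta},\qquad
\int_{-1}^1P\,(1-\xi^2)\,d\xi=\tfrac34(\beta_1-\beta_3)+\beta_3\sin^2\theta.
\]
As $M\le N\sin\theta$, the last formula yields
$\int P/\omega\,d\xi\le cN^2\sin^2\theta$. We conclude with
$\beta_1^2\le\int P\omega\,d\xi\cdot\int P/\omega\,d\xi$.

(c) Write $s:=\theta-\alpha$, and let $E$ be the set of $\theta$ with
$|s|\le\pi$ and $|\sin\theta|\ge M/N$. Substitute $ax=\cos\theta$. The first
integral is at most $1/a\le2$. The second is at most
$\frac4{\sin\alpha}\int_E\hat\kappa(s)|\sin\theta|^{-1}d\theta$. On $E$ we have
$\sin\alpha+1/N\le|\sin\theta|(2+N|s|)$, so \eqref{eq:mom} gives the claim.

(d) Normalize $\|u\|_{C^2}=1$ and put $U(\theta):=u(\cos\theta/a)/a$. For $G=P$
and $G=Q$ the integrals equal, respectively,
\[
\int_E\kappa(s)U(\theta)\operatorname{sgn}(\sin\theta)\,d\theta
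\qquad\text{and}\qquad
\int_E\kappa(s)U(\theta)\frac{|\sin\theta|}{\sin\alpha}\,d\theta.
\]
If $\sin\alpha\le2M/N$, these integrals and $u(\xi)$ are bounded by
$c(1+1/(N\sin\alpha))\le c_M\gamma$.

Suppose that $\sin\alpha>2M/N$. Where $\sin\theta<M/N$ we have
$|s|\ge\frac12\sin\alpha$, and hence
$1+|\sin\theta|/\sin\alpha\le10s^2/\sin^2\alpha$. Up to an error
$c/(N\sin\alpha)^2$, we can therefore replace the two integrals by those of
$\kappa U$ and $\kappa U\sin\theta/\sin\alpha$ over $|s|\le\pi$. Since $\kappa$
is even, Taylor's formula shows that both equal
$U(\alpha)+O(N^{-2}/\sin\alpha)$. Finally $|U(\alpha)-u(\xi)|\le cM^2/N^2$. All
these errors are at most $c_M\gamma$.
\end{proof}

\subsubsection*{The rate}

\begin{theorem}[Rate on the cube]\label{thm:cube}
Let Assumptions~\ref{ass:convex} and~\ref{ass:poly} hold. Let
$\Omega=(-1,1)^n$, let the $g_j$ be the products $\prod_{i\in I}(1-x_i^2)$ with
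$I\subset\{1,\dots,n\}$, and let $y_\partial\in C^3(\overline\Omega;\R^n)$.
There is a constant $c$ such that
\[
0\le J-J^{r,k}\le c\Bigl(\frac{\log r}{r^2}+\frac1{k^2}\Bigr)
\qquad\text{for all }r,k\ge c.
\]
If Assumption~\ref{ass:sos} also holds, then
$0\le J-J^{r,0}\le c\,r^{-2}\log r$ for all $r\ge c$.
\end{theorem}

\begin{proof}
Take a $C^3$ extension of $y_\partial$. Choose $N$ comparable to $r$ and small
enough that all polynomials in $x$ below, and their Markov-Luk\'acs
representations, have degree at most $r$. A product of univariate polynomials
in distinct variables $x_i$, each nonnegative on $[-1,1]$, is then a weight.
For $x,\xi\in\Omega$ put
\[
K:=\prod_jP(ax_j,\xi_j).
\]
Let $K_i$ and $R_i$ be obtained from $K$ by replacing the $i$th factor by
$Q(ax_i,\xi_i)$ and $R(ax_i,\xi_i)$, respectively. Below, $\sigma=\sigma(\xi)$
is the maximizer in \eqref{eq:dual}, and $\lambda$ acts on $(x,Z)$.

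\emph{Step 1: a polynomial stress.} If $g\ge0$ is a nondecreasing function of
$|t|$ on $(-1,1)$, then Lemma~\ref{lem:stress} and the layer cake formula give
$\int_\Omega g(\xi_i)\br\sigma\,d\xi\le c\int_{-1}^1g$. In particular
\begin{equation}\label{eq:weighted}
\int_\Omega\frac{\br\sigma}{\sqrt{1-\xi_i^2}}\,d\xi<\infty,\qquad
\Gamma:=\sum_i\int_\Omega\gamma(\xi_i)\br\sigma\,d\xi\le c\,\frac{\log N}{N^2}.
\end{equation}
The first bound makes all integrals below converge. Define the polynomial field
$\tau_N$ by its columns, $\tau_N(x)e_i:=\int_\Omega K_i\,\sigma e_i\,d\xi$. By
Lemma~\ref{lem:ker}(a),
\[
\dv\tau_N=-a\int_\Omega\sigma\,\nabla_\xi K\,d\xi=0.
\]
To justify the last equality, note that
$K=O(\dist(\xi,\partial\Omega)^{1/2})$ for fixed $N$ and $x$. Cutting $K$ off
at distance $s$ from $\partial\Omega$ therefore creates an extra term
$O(s^{-1/2}\int_{\Omega_{2s}}|\sigma|)=O(s^{1/2})$. By \eqref{eq:div} we get
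$\lambda(\tau_N:Z)=\int_\Omega\tau_N:\nabla y_\partial$.

Apply Lemma~\ref{lem:ker}(d) one variable at a time, starting with $x_i$, and
use the first bound of Lemma~\ref{lem:ker}(c) for the other factors. For
$u\in C^2([-2,2]^n)$, both $\int_\Omega K_iu\,dx$ and $\int_\Omega Ku\,dx$
then differ from $u(\xi)$ by at most $c_M\|u\|_{C^2}\sum_j\gamma(\xi_j)$.
Taking $u=\partial_iy_\partial$ and $u=1$ gives
\begin{equation}\label{eq:value}
\lambda(\tau_N:Z)-\int_\Omega\lambda(K)V^*(\sigma)\,d\xi\ge J-c_M\Gamma.
\end{equation}

\emph{Step 2: the certificate.} By Lemma~\ref{lem:ker}(a), the matrix
\[
\begin{pmatrix}(2P+R)/(4n)&Q-P\\Q-P&4nR\end{pmatrix}(ax_i,\xi_i)
\]
is positive semidefinite for $|x_i|\le1$. Take its trace product with the
matrix of Lemma~\ref{lem:alg}(d), and multiply by
$\prod_{j\ne i}P(ax_j,\xi_j)$. By the matrix Markov-Luk\'acs theorem and
\eqref{eq:pos}, $\lambda$ is nonnegative on the result. We sum over $i$ and
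bound $\lambda(R_if_\sigma)$ by Lemma~\ref{lem:alg}(c), to get
\[
\tfrac12\lambda(Kf_\sigma)+\sum_i\lambda\bigl((K_i-K)D_if_\sigma\bigr)
+c\sum_i\lambda\bigl(R_i(W+\br\sigma)\bigr)\ge0.
\]
Add $\frac12\lambda(Kf_\sigma)$ to both sides and use the identity
\[
Kf_\sigma+\sum_i(K_i-K)D_if_\sigma
=KW+\sum_i(K_i-K)D_iW-\sum_iK_i\,\sigma e_i\cdot Ze_i+KV^*(\sigma).
\]
Now integrate over $\xi$. By Lemma~\ref{lem:ker}(b), $\int K\,d\xi=\beta_1^n\le1$
and $\int(K_i-K)\,d\xi=(1-\beta_1)\beta_1^{n-1}$ are constants. By
Lemma~\ref{lem:alg}(b), $|\lambda(D_iW)|\le c$. Put
$S:=\int_\Omega\lambda(Kf_\sigma)\,d\xi\ge0$. Using \eqref{eq:value} and
Lemma~\ref{lem:ker}(c), we obtain
\begin{equation}\label{eq:slack}
\tfrac12S\le\lambda(W)-J+cN^{-2}+c_M\Gamma+c\sum_i\int_\Omega\lambda(R_iW)\,d\xi.
\end{equation}

\emph{Step 3: absorption.} By Lemma~\ref{lem:ker}(b),
$\int_\Omega(c\,\omega(\xi_i)K-R_i)\,d\xi$ is a polynomial in $x_i$ alone that
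is nonnegative on $[-1,1]$, so it is a weight. Lemma~\ref{lem:alg}(c) and the
bounds $\omega\le\min(M^{-2},2\gamma)$ and $\lambda(K)\le2^n$ give
\[
\int_\Omega\lambda(R_iW)\,d\xi\le c\int_\Omega\omega(\xi_i)\lambda(KW)\,d\xi
\le cM^{-2}S+c\,\Gamma.
\]
The constants $c$ here and in \eqref{eq:slack} do not depend on $M$. Fix $M$ so
large that the terms in $S$ are absorbed by the left side of \eqref{eq:slack}.
By \eqref{eq:weighted} we get $\lambda(W)\ge J-cN^{-2}\log N$.
Lemmas~\ref{lem:basic}(a) and~\ref{lem:lambda} complete the proof.
\end{proof}

\begin{remark}
A similarity of the reference configuration preserves our assumptions and the
form of \eqref{eq:sdp}, so Theorem~\ref{thm:cube} holds on every cube. It covers
the Saint Venant-Kirchhoff problems of \cite[Sec.~6]{HKKS} with $k=0$, provided
the square is described by its two quadratic constraints and their product.
\end{remark}

\section{Examples}\label{sec:ex}

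The results of this section hold for any $g_j$ satisfying
Assumption~\ref{ass:dom}. The energies in the first two examples satisfy
Assumptions~\ref{ass:convex}--\ref{ass:sos}.

\subsection{Oscillating boundary conditions}

Theorem~\ref{thm:lip} is uniform over bounded sets of Lipschitz data. As such,
its dependence on $r$ cannot be improved.

\begin{proposition}\label{prop:disc}
Let $\Omega$ be the unit disc in $\mathbb C=\R^2$, let $W(F)=|F|^2$, and let
$y_\partial(z)=z^N/N$ on $\Omega$ with $N=2r+2$. These data are bounded in
$\Sob^{1,\infty}(\Omega)$ uniformly in $r$, and $J-J^{r,k}\ge\pi/(r+1)$ for all
$k\ge0$.
\end{proposition}

\begin{proof}
The map $y_\partial$ is harmonic, so $J=2\pi/N$. If $\deg\phi\le2r$, the
function
$(\theta,\alpha)\mapsto\phi(e^{i\theta},e^{i\alpha}/N)\cdot e^{i\theta}$ is a
trigonometric polynomial whose frequencies $(j,l)$ satisfy $|j|<N$. Thus
$j+Nl=0$ only for $j=l=0$, and its mean along $\alpha=N\theta$ equals its mean
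over the torus. Consequently, the average over $\alpha$ of the occupation
measures of the constant maps $e^{i\alpha}/N$ satisfies \eqref{eq:stokes} for
these $\phi$. It has zero energy, and Lemma~\ref{lem:basic}(a) gives
$J^{r,k}\le0$.
\end{proof}

\subsection{A fold along the diagonal of a square}

Let $n=2$, $\Omega=\{|x_1|+|x_2|<1\}$ and
\[
\Wt(C)=(C_{11}-1)^2+(C_{22}-1)^2.
\]
Then $V(F)=\sum_i(|Fe_i|^2-1)_+^2$. Put $w(z):=(z^2-1)^2$, and let
$\zeta:[0,\infty)\to[1,\infty)$ be the inverse of $w'$ on $[1,\infty)$. It is
smooth up to $0$. Define
\[
u_1(s):=\int_0^s\zeta(2-t)\,dt,\qquad u_2(t):=\int_0^{|t|}\zeta,\qquad
u(x):=u_1(x_1)+u_2(x_2).
\]
The deformation $y^*:=(u,0)$ has a fold along $x_2=0$. Its trace is continuous,
and smooth on each closed side of $\Omega$. By transfinite bilinear (Coons)
interpolation, it is the trace of some
$y_\partial\in C^\infty(\overline\Omega;\R^2)$.

The stress $DV(\nabla y^*)$ has first row $(2-x_1,x_2)$ and second row zero, so
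it is divergence free. Since $V$ is convex and $W(\nabla y^*)=V(\nabla y^*)$,
the map $y^*$ is a minimizer of \eqref{eq:cov}.

\begin{proposition}\label{prop:fold}
For these fixed data there is a constant $c$ such that
$J-J^{r,k}\ge1/(cr^2)$ for all $r\ge c$ and all $k\ge0$.
\end{proposition}

\begin{proof}
We may assume that $\eps:=J-J^{r,k}\le r^{-2}$. We shall extract from an optimal
certificate a polynomial that approximates $|t|$ up to a linear term. Put
$I:=(-\frac14,\frac14)$. The Bernstein and Nikolskii inequalities
\cite[Ch.~4]{DL} give, for polynomials $f$ of degree $O(r)$,
\begin{equation}\label{eq:BN}
\max_{|t|\le1/8}|f^{(j)}(t)|\le c\,r^{j+1}\|f\|_{\Leb^1(I)},\qquad j=0,1,2.
\end{equation}

\emph{Step 1: bounds on the certificate.} Take $\phi$ from
Lemma~\ref{lem:basic}(b). Restrict $W-\mathcal D\phi$ to $y=(v,0)$ and to
matrices with first row $z$ and second row zero. We obtain
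\[
S(x,v,z):=w(z_1)+w(z_2)-\dv_x\phi-z\cdot\partial_v\phi\ge0
\qquad\text{on }\Omega\times\R^3.
\]
For Lipschitz $\tilde u$ with $\tilde u=u$ on $\partial\Omega$, the divergence
theorem gives
\begin{equation}\label{eq:S}
\int_\Omega S(x,\tilde u,\nabla\tilde u)\,dx
=\int_\Omega\bigl(w(\partial_1\tilde u)+w(\partial_2\tilde u)\bigr)dx-J+\eps.
\end{equation}
For $\tilde u=u$ the right side equals $\eps$.

Minimizing $S$ over $z$ gives $|\partial_v\phi|^{4/3}\le c(1+|\dv_x\phi|)$. The
degree $e$ of $\phi$ in $v$ therefore satisfies $\frac43(e-1)\le e$, that is,
$e\le4$. So $S(x,\cdot,\cdot)$ has degree at most four. Let $m(x)$ be the sum
of the absolute values of its coefficients. In \eqref{eq:S} take
$\tilde u=u+\eta\cdot(e_0+e_1x_1+e_2x_2)$, where $\eta\in C_c^\infty(\Omega)$
equals one on $I^2$, and integrate over $(e_0,e_1,e_2)\in[-1,1]^3$. By
equivalence of norms on quartic polynomials, $\int_{I^2}m\le c$. Applying
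\eqref{eq:BN} in $x_2$ to each coefficient, we get
\begin{equation}\label{eq:m}
\int_{I\times(-h,h)}m\,dx\le c\min(1,rh),\qquad0<h\le\tfrac14.
\end{equation}
Since $S\ge0$, Taylor's formula gives, for $X=(v,z)$ and $X'$ in a fixed
bounded set,
\begin{equation}\label{eq:gl}
|\nabla_XS(x,X)|^2\le c\,m(x)S(x,X),\qquad
S(x,X')\le c\bigl(S(x,X)+m(x)|X-X'|^2\bigr).
\end{equation}

\emph{Step 2: the normal stress.} For a Lipschitz function $\tilde u$ on $I^2$,
the field $\Sigma:=\partial_v\phi(x,\tilde u(x))$ satisfies
\[
\Sigma_i=w'(\partial_i\tilde u)-\partial_{z_i}S(x,\tilde u,\nabla\tilde u),\qquad
\dv\Sigma=-\partial_vS(x,\tilde u,\nabla\tilde u).
\]
Fix $\chi\in C_c^\infty(I)$ with $\chi\ge0$ and $\int\chi=1$. For any Lipschitz
field $\Xi$ on $I^2$, integration by parts gives
\begin{equation}\label{eq:trace}
\Bigl\|\int\chi(s)\,\Xi_2(s,\cdot)\,ds\Bigr\|_{\Sob^{1,1}(I)}
\le c\int_{I^2}\bigl(|\Xi|+|\dv\Xi|\bigr)dx.
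\end{equation}
Define polynomials $B_j$ of degree at most $2r$ by
\[
B(t,v):=\int\chi(s)\,\partial_v\phi_2\bigl((s,t),u_1(s)+v\bigr)\,ds
=\sum_{j=0}^3B_j(t)v^j.
\]
First apply \eqref{eq:trace} with $\tilde u=u$ and $\Xi=\Sigma-(2-x_1,x_2)$. By
\eqref{eq:S}--\eqref{eq:gl} and the Cauchy-Schwarz inequality, the right side
is at most $c\sqrt\eps$. Hence $|B(t,u_2(t))-t|\le c\sqrt\eps$ on $I$.

Next apply \eqref{eq:trace} with $\tilde u=u_1(x_1)+v$, $|v|\le1$, and
$\Xi=\Sigma$. By \eqref{eq:m} the right side is at most $c$, so
$\|B_j\|_{\Sob^{1,1}(I)}\le c$ for all $j$. Put $\beta:=B_1(0)$. Then
$|\beta|\le c$, and \eqref{eq:BN} for $B_1'$ gives
$|B_1(t)-\beta|\le c\min(1,r|t|)$ on $I$. As $u_2(t)=|t|+O(t^2)$, we conclude
that
\begin{equation}\label{eq:B0}
\bigl|B_0(t)-t+\beta|t|\bigr|\le c\bigl(\sqrt\eps+|t|\min(1,r|t|)\bigr),
\qquad t\in I.
\end{equation}

\emph{Step 3: the kink.} Consider the polynomials
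\[
F_\pm(t):=\int\chi(s)\,S\bigl((s,t),u_1(s),(u_1'(s),\pm1)\bigr)\,ds,\qquad
f:=\tfrac12(F_++F_-).
\]
We have $F_\pm\ge0$ on $I$ and $f=F_++B_0=F_--B_0$. For $\pm t>0$, the point
$(u_1(s),(u_1'(s),\pm1))$ is within $c|t|$ of $(u,\nabla u)(s,t)$. By
\eqref{eq:S}--\eqref{eq:gl}, it follows that
$\int_0^hF_++\int_{-h}^0F_-\le c(\eps+h^2\min(1,rh))$. With \eqref{eq:B0} we
obtain
\begin{equation}\label{eq:kink}
\int_{-h}^h\bigl|f(t)-|t|+\beta t\bigr|\,dt
\le c\bigl(\eps+h\sqrt\eps+h^2\min(1,rh)\bigr),\qquad0<h\le\tfrac14.
\end{equation}
In particular $\int_{-h}^h|f|\le c(h^2+r^{-2})$.

Put $N:=2r+1$ and $\psi(t):=(T_N(t)/(Nt))^4\le\min(1,(Nt)^{-4})$. Summing over
dyadic intervals gives $\|f\psi\|_{\Leb^1(I)}\le cr^{-2}$. By \eqref{eq:BN},
$|(f\psi)^{(j)}|\le cr^{j-1}$ and $|\psi^{(j)}|\le cr^j$ for $|t|\le\frac18$
and $j\le2$. On $|t|\le1/N$ we have $\psi\ge(2/\pi)^4$, and therefore
$|f''|\le cr$.

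For $h\le1/N$, the polynomial $f$ is thus within $crh^3$ of an affine function
in $\Leb^1(-h,h)$. The distance from $|t|$ to the affine functions in that
space is $h^2/2$. So \eqref{eq:kink} gives
\[
h^2/2\le c\,(\eps+h\sqrt\eps+rh^3).
\]
Taking for $h$ a small fixed multiple of $1/r$ yields $\eps\ge1/(cr^2)$.
\end{proof}

\subsection{An energy for which the multiplier is needed}

\begin{proposition}\label{prop:mult}
For $n=273$ there is an energy satisfying Assumptions~\ref{ass:convex}
and~\ref{ass:poly} such that $J^{r,0}=-\infty$ for every $r$, every domain and
all boundary data.
\end{proposition}

\begin{proof}
Saunderson \cite{Saunderson} constructed a convex quartic form $h$ in $272$
variables that is not SOS. Put
$\Wt(C):=h(C_{12},\dots,C_{1n})+\delta(\tr C)^4$, which satisfies both
assumptions for $\delta>0$. For $\delta=0$ the form $W$ is not SOS, because it
restricts to $h(z)$ on matrices with first row $(1,z)$ and all other rows zero.
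The SOS cone is closed, so $W$ is not SOS for small $\delta>0$ either.

If $J^{r,0}>-\infty$, evaluate the certificate of Lemma~\ref{lem:basic}(b) at a
point $x\in\Omega$ and at $y=0$. It shows that $W$ plus an affine function is
SOS. Then its leading form $W$ is SOS, a contradiction.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

For energies convex in the Cauchy-Green tensor, the occupation measure LP is
exact without any growth condition. For coercive polynomial energies, the
question of convergence without truncation raised in \cite{HKKS} has a positive
answer under SOS convexity. The answer is negative for general convex $\Wt$,
and a multiplier restores convergence. The worst-case error is of order $1/r$
for Lipschitz data. On a square with smooth data it lies between $r^{-2}$ and
$r^{-2}\log r$.

We leave three questions open.
\begin{itemize}
\item \emph{The logarithm.} We do not know whether it can be removed from
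Theorem~\ref{thm:cube}, nor whether that theorem extends to curved domains.
\item \emph{Physical dimensions.} Proposition~\ref{prop:mult} uses a large $n$.
The multiplier may be unnecessary for $n=2$ or $n=3$.
\item \emph{Orientation.} Assumption~\ref{ass:convex}, like the hypotheses of
\cite{HKKS}, implies invariance under reflections. Our results do not cover the
constraint $\det\nabla y>0$ or general polyconvex energies.
\end{itemize}

\end{document}
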